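# Noise Injection for Finding Global Minima: The Hessian Trace Replaces the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Injecting noise into the weights of a model penalizes the trace of the loss Hessian. Zhang, Li and Ju (2024) relate generalization to the product $\alpha r^2$ of a trace bound and the squared radius of the hypothesis space. Their optimization guarantee concerns stationary points. We ask whether the same product controls the cost of finding a *global* minimum, and show that it does. Consider any bounded nonconvex loss whose Hessian trace lies in $[-\alpha,\alpha]$, and let $K=\alpha r^2/\epsilon$. On every convex hypothesis space of radius $r$, projected gradient descent with independent weight perturbations comes within $\epsilon$ of the global minimum in $\exp(\tilde O(K^2))$ steps, whatever the dimension. With paired perturbations $U$ and $-U$, it can stay trapped forever.

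We also give matching lower bounds. Under the exponential time hypothesis, no algorithm can lower the power two in the exponent of the running time. The number of oracle queries can be much smaller, and we find its exponent with the exact constant: $\exp(K/2\pm\tilde O(\sqrt K))$ queries are necessary and sufficient.

## 1 Introduction

The Hessian trace is a common measure of the flatness of a loss $f:\mathbb R^d\to\mathbb R$. One way to penalize it is to minimize

$$F(W)=\mathbb E_{U\sim N(0,\sigma^2I)}\,[f(W+U)].\tag{1}$$

Zhang, Li and Ju (2024) study two methods for this objective. Weight-perturbed SGD (WP-SGD) evaluates gradients at independently perturbed weights. Their noise stability optimization (NSO) averages the gradients at $W+U$ and $W-U$. They give a generalization bound with leading term of order $\sqrt{\alpha r^2/n}$, where $\alpha$ bounds the trace, $r$ is the radius of the hypothesis space $\mathcal H$, and $n$ is the sample size. They also show that NSO finds approximate stationary points of $F$.

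A generalization bound is useful once we have a point of $\mathcal H$ with small training loss, and a stationary point need not be one. This suggests a question: *does $\alpha r^2$ take the place of the dimension in global optimization too, and does noise injection exploit this?*

For losses with a Lipschitz gradient, global minimization needs exponentially many queries in $d$ (Nemirovski and Yudin, 1983). Work on optimization under a trace bound has therefore sought stationary points in the nonconvex case (Yue et al., 2023). To our knowledge, no dimension-free guarantee for the global minimum over $\mathcal H$ was known under a trace bound, even with unlimited computation.

We answer the question as shown in Table 1. We bound only the sum of the Hessian eigenvalues. Individual eigenvalues may be large and of either sign.

**Table 1.** Worst-case cost of coming within $\epsilon$ of $\min_{\mathcal H}f$ with exact gradients. Here $K=\alpha r^2/\epsilon$, and ETH is the exponential time hypothesis.

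| Approach | Cost | Reference |
|---|---|---|
| Gradient descent, or SAM with a fixed radius | $e^{\Omega(d)}$ queries | Proposition 2.1 |
| Paired perturbations (NSO) | may never succeed | Proposition 2.2 |
| Independent perturbations (WP-SGD) | $\exp(\tilde O(K^2))$ steps | Theorem 2.3 |
| Optimal number of queries | $\exp(K/2\pm\tilde O(\sqrt K))$ | Theorems 3.1, 3.2 |
| Any algorithm, under ETH | not $\mathrm{poly}(d)\exp(K^{2-\Omega(1)})$ time | Theorem 3.3 |

We make three contributions. First, we prove a dimension-free global guarantee for WP-SGD and show that pairing the perturbations destroys it. Second, we determine the exponent of the query complexity. Third, we show that computation requires the square of this exponent under ETH, which WP-SGD attains up to logarithms.

**Organization:** Section 2 presents the algorithm and its guarantee. Section 3 gives the optimal rates. Section 4 discusses related work, and Section 5 states the limitations. Appendices A and B contain the proofs.

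## 2 Our Approach

Let $\mathcal F(C,\alpha)$ be the class of twice continuously differentiable functions $f:\mathbb R^d\to[0,C]$ such that

$$\big|\mathrm{Tr}[\nabla^2f(W)]\big|\le\alpha\qquad\text{for all }W\in\mathbb R^d.$$

Let $\mathcal H\subseteq\{W:\|W\|\le r\}$ be nonempty, closed and convex, with Euclidean projection $\Pi$. In fine-tuning, the origin is the pretrained model. An **$\epsilon$-minimum** is a point $W\in\mathcal H$ with $f(W)\le\min_{\mathcal H}f+\epsilon$. We write

$$K=\frac{\alpha r^2}{\epsilon},\qquad\lambda=2+\log\Big(K+\frac C\epsilon\Big),$$

and assume $K\ge1$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\lambda$.

As an example, take a two-layer network with fixed output weights $a$ and inputs of norm at most one. Suppose that the loss lies in $[0,1]$, and that the first two derivatives of both the loss and the activation are continuous and bounded by one. The chain rule gives $\alpha\le\|a\|_1+\|a\|_2^2$ for every dataset and input dimension.

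Our query lower bounds allow randomized algorithms and any *local oracle*, whose answer at $W$ depends only on $f$ in an arbitrarily small neighborhood of $W$. This includes derivatives of all orders.

### 2.1 Motivating Examples

Gradient descent and sharpness-aware minimization (SAM; Foret et al., 2021) query within a fixed distance $\rho$ of $\mathcal H$. A trace bound does not help such methods.

**Proposition 2.1.** *Let $\mathcal H$ be the ball of radius $r$, let $C\ge2\epsilon$, and let $K$ exceed an absolute constant. Suppose an algorithm makes at most $Q$ local queries, all of norm at most $r+\rho$, and finds an $\epsilon$-minimum of every $f\in\mathcal F(C,\alpha)$ with probability at least $1/2$. Then*

$$Q+1\ge\tfrac12\exp\Big(\frac{dr^2}{8(r+\rho)^2}\Big).$$

Gaussian noise has norm about $\sigma\sqrt d$, so it avoids this obstruction. Paired noise meets a different one, because it preserves the reflection symmetry of a loss.

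**Proposition 2.2.** *Let $\mathcal H$ be the ball of radius $\pi$. Run NSO with projection onto $\mathcal H$, exact gradients, any number of pairs per step, $\sigma\le1/2$, and prescribed step sizes at most $2/25$. For every distribution of the initial point in $\mathcal H$, there is an $f\in\mathcal F(4,5)$ such that, with probability at least $1-40/d$,*

$$f(W_i)\ge\min_{\mathcal H}f+2\qquad\text{for all }i\ge0.$$

### 2.2 Description of the Algorithm

We use two gradients per step, as NSO does, but draw the perturbations independently. Apart from the projection, this is the baseline in the ablation study of Zhang, Li and Ju (2024). Each call to the oracle $g$ uses fresh randomness and satisfies

$$\mathbb E\,g(W)=\nabla f(W),\qquad\mathbb E\|g(W)-\nabla f(W)\|^2\le\nu^2.$$

> **Algorithm 1: Projected WP-SGD**
>
> **Input:** any $W_0\in\mathcal H$, a noise level $\sigma$, and a step size $\eta$.
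>
> For $i=0,1,\dots,T-1$:
> 1. Draw $U_i,U_i'\sim N(0,\sigma^2I)$ independently.
> 2. Set $G_i=g(W_i+U_i)+g(W_i+U_i')$.
> 3. Set $W_{i+1}=\Pi(W_i-\eta G_i)$.

### 2.3 Global Guarantee and Proof Sketch

**Theorem 2.3.** *Let $f\in\mathcal F(C,\alpha)$, $\sigma^2=\epsilon/(2\alpha)$ and $0<\delta\le1/2$. There is a constant step size, depending only on $C,\alpha,r,\epsilon,\nu$, with the following property. From every initial point, with probability at least $1-\delta$, Algorithm 1 visits an $\epsilon$-minimum within*

$$T=\exp\Big(O\Big(K^2\lambda^4+K\lambda^2\,\frac{\nu^2r^2}{\epsilon^2}\Big)\Big)\log\frac1\delta$$

*steps. With exact gradients, $T=\exp(\tilde O(K^2))\log(1/\delta)$.*

When loss values are available, one returns the iterate with the smallest loss. Taking $\epsilon=1$, the theorem applies to the example of Proposition 2.2 with a noise level and step size at which NSO fails.

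**Proof Sketch:** The trace bound gives $|F-f|\le\alpha\sigma^2/2$, so it suffices to minimize $F$. Let $W^\star$ minimize $F$ over $\mathcal H$. If $X_i$ is uniform on the segment from $W^\star$ to $W_i$, then

$$\mathbb E\,\langle\nabla F(X_i),W_i-W^\star\rangle=F(W_i)-F(W^\star).\tag{2}$$

The usual analysis of SGD uses convexity only to obtain this relation as an inequality. Hence SGD would converge globally if its perturbed queries were centered at $X_i$. We call such a run *guided*.

Guidance shifts each Gaussian by at most $2r$, which costs $O(K)$ in KL divergence in every dimension. If $J$ guided steps suffice, then $J$ actual steps succeed with probability $e^{-O(JK)}$.

Using (2) directly would make $J$ depend polynomially on the size of the gradients, which can be large at a constrained minimum. Two more ingredients give $J=\tilde O(K)$ for exact gradients:

- The bound on the trace of $\nabla^2f$ implies a bound on the Frobenius norm of $\nabla^2F$. This controls both the smoothness and the variance caused by the noise (Lemma A.2).
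- We center one query at $W^\star$ and the other at a log-uniform position on the segment. Global optimality of $W^\star$ then removes the gradient norm from the analysis (Lemma A.3).

**Remark 2.4.** Zhang, Li and Ju bound the trace from above, and only on $\mathcal H$. We bound its absolute value, also outside $\mathcal H$. Some condition outside $\mathcal H$ is necessary. If the bound holds only on $\mathcal H$, every algorithm needs $e^{\Omega(d)}$ queries (Appendix A.1).

## 3 Optimal Rates

The guided queries are all centered in the ball of radius $r$. We can therefore select them from pools of perturbations of the origin, and try every selection. Write

$$\omega_X(U)=\exp\Big(\frac{\langle X,U\rangle}{\sigma^2}-\frac{\|X\|^2}{2\sigma^2}\Big)$$

for the density of $N(X,\sigma^2I)$ relative to $N(0,\sigma^2I)$.

> **Algorithm 2: Noise injection with shared queries**
>
> 1. For $0\le i<J$, draw two pools $\mathcal B_i,\mathcal B_i'$ of $N_1$ points each from $N(0,\sigma^2I)$. Query $\nabla f$ at these points.
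> 2. Starting from $\mathcal L_0=\{\Pi(0)\}$, form
> $$\mathcal L_{i+1}=\big\{\Pi\big(W-\eta\nabla f(U)-\eta\nabla f(U')\big):W\in\mathcal L_i,\ U\in\mathcal B_i,\ U'\in\mathcal B_i'\big\}.$$
> 3. Query $f$ at $N_2$ fresh points $U_j\sim N(0,\sigma^2I)$. Return the point of $\mathcal L=\mathcal L_1\cup\dots\cup\mathcal L_J$ that minimizes
> $$\hat F(W)=\frac1{N_2}\sum_{j=1}^{N_2}f(U_j)\min\{\omega_W(U_j),M\}.$$

**Theorem 3.1.** *For every $\gamma\in[e^{-\lambda},1/2]$, the parameters of Algorithm 2 can be set so that it returns an $\epsilon$-minimum of any $f\in\mathcal F(C,\alpha)$ with probability at least $4/5$. It makes*

$$\exp\Big(\frac K{2(1-\gamma)}+O\big(\sqrt{K\lambda}+\lambda\big)\Big)$$

*nonadaptive queries. It uses $d\cdot\exp(O(K^2\lambda^5/\gamma^2))$ arithmetic operations and projections.*

Taking $\gamma=e^{-\lambda}$ gives $\exp(K/2+\tilde O(\sqrt K))$ queries.

**Lower bounds:** The constant $1/2$ cannot be improved, even with adaptive queries and a stronger curvature assumption.

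**Theorem 3.2.** *Let $\mathcal H$ be the ball of radius $r$. Let $K$ exceed an absolute constant, $C\ge4\epsilon$, and $d\ge K^{3/2}$. An algorithm that finds an $\epsilon$-minimum of every $f\in\mathcal F(C,\alpha)$ with probability at least $1/2$ needs $\exp(K/2-O(\sqrt K))$ local queries. This remains true if the sum of the absolute eigenvalues of $\nabla^2f$ is at most $\alpha$ everywhere.*

Fix $C,\alpha,r$, and let $Q(\epsilon)$ be the optimal number of value and gradient queries for success probability $2/3$, in the worst case over $d$ and $\mathcal H$. The two theorems give

$$\lim_{\epsilon\to0}\ \epsilon\log Q(\epsilon)=\frac{\alpha r^2}{2}.$$

Next we turn to running time. We use the randomized form of ETH, which says that 3-SAT on $n$ variables has no bounded-error algorithm with running time $2^{o(n)}$.

**Theorem 3.3.** *Assume ETH. There is an absolute constant $c$ such that, for every $\zeta>0$, no algorithm finds an $\epsilon$-minimum of every $f\in\mathcal F(c\epsilon,\alpha)$ with probability at least $2/3$ in time*

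1. *$\mathrm{poly}(d)\exp(K^{2-\zeta})$, when $\mathcal H$ is a cube;*
2. *$\mathrm{poly}(d)\exp(K^{4/3-\zeta})$, when $\mathcal H$ is a Euclidean ball.*

*Both statements hold even if $f$ is given by an explicit formula of size $\mathrm{poly}(d)$.*

The first part matches Theorem 2.3. The second shows that time exceeds query cost even on the ball. With $\gamma=1/\lambda$, Algorithm 2 attains the query exponent $(1+o(1))K/2$ and the time exponent $K^{2+o(1)}$ together, as $\epsilon\to0$.

## 4 Discussions and Related Work

Trace bounds reduce the dimension dependence of zeroth-order optimization (Yue et al., 2023), and Peng et al. (2026) prove lower bounds in that setting. Global guarantees through smoothing have assumed that the smoothed loss has a form of convexity (Hazan et al., 2016; Kleinberg et al., 2018). Random embeddings assume that the loss depends on a fixed low-dimensional subspace (Wang et al., 2013). We need neither assumption.

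General bounds for Langevin dynamics are exponential in $d$ (Raginsky et al., 2017). Dimension-free bounds exist relative to a Gaussian reference measure (Muzellec et al., 2022). With an isotropic reference, however, samples have norm of order $\sigma\sqrt d$. Our iterates remain in $\mathcal H$.

Approximation schemes with running time $\mathrm{poly}(d)\exp(\mathrm{poly}(1/\epsilon))$ are known for explicit models. Examples are dense quadratic problems (Frieze and Kannan, 1999), norm-bounded networks (Zhang et al., 2015), and halfspaces with a margin (Diakonikolas et al., 2019). These are the closest algorithmic precedents, and the idea of guessing a short run of an online method appears in the last of them. Our result needs only oracle access and a trace bound. De et al. (2021) use the low-dimensional structure of Gaussian-smoothed functions in property testing.

Several tools are borrowed. Gradients at a random point of a segment, as in (2), are used to find nonsmooth stationary points by Zhang et al. (2020) and Cutkosky et al. (2023). Selecting a sample from a pool of size about $e^{\mathrm{KL}}$ follows Harsha et al. (2010) and Chatterjee and Diaconis (2018). Bubeck et al. (2019) reuse Gaussian gradient queries in parallel convex optimization.

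## 5 Conclusion and Limitations

The product $\alpha r^2$ governs global minimization over convex hypothesis spaces. The query exponent is $\alpha r^2/(2\epsilon)$, and under ETH the time exponent is essentially its square. Independent weight perturbations attain the latter, while paired perturbations can fail.

**Limitations:** These are worst-case results, and the bounds are far too large to predict practical training times. Proposition 2.2 uses exact gradients and a symmetric loss, so it does not contradict the empirical advantages of NSO. For the Euclidean ball alone, the optimal power of $K$ in the time exponent remains between $4/3$ and $2$. We also do not know whether bounding the absolute eigenvalue sum permits a faster algorithm.

## A Omitted Proofs from Section 2

We write $\Delta f=\mathrm{Tr}[\nabla^2f]$. If $v$ is uniform on the unit sphere and $e$ is a unit vector, then (Ball, 1997, Lemma 2.2)

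$$\Pr[\langle v,e\rangle\ge t]\le e^{-dt^2/2}\qquad(t\ge0).\tag{3}$$

### A.1 Proofs of Propositions 2.1 and 2.2

We use the following standard argument twice.

**Lemma A.1.** *Let $v$ be random. Suppose that $f_v$ agrees with a fixed function $f_0$ near every point outside a set $S_v$, and that all $\epsilon$-minima of $f_v$ lie in $S_v$. Suppose also that $\Pr[W\in S_v]\le p$ for every permitted query or output $W$. If an algorithm with $Q$ local queries succeeds on every $f_v$ with probability at least $1/2$, then $(Q+1)p\ge1/2$.*

*Proof.* Run the algorithm on $f_0$. Its queries and output are independent of $v$, so they all avoid $S_v$ with probability at least $1-(Q+1)p$. In that event, the run on $f_v$ with the same random seed is identical, and it fails. ∎

*Proof of Proposition 2.1.* Fix a smooth $\phi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Let

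$$f_v(W)=2\epsilon\big(1-\phi(\langle v,W\rangle/r)\big).$$

This lies in $\mathcal F(C,\alpha)$ when $K\ge2\|\phi''\|_\infty$, and its minimum over $\mathcal H$ is zero. Apply Lemma A.1 with $f_0=2\epsilon$ and $S_v=\{W:\langle v,W\rangle\ge r/2\}$. Equation (3), with $t=r/(2(r+\rho))$, gives the claim. ∎

For Remark 2.4, multiply $\phi(\langle v,W\rangle/r)$ by a smooth radial cutoff that is one on $\mathcal H$ and zero beyond radius $2r$. The function is unchanged on $\mathcal H$. Lemma A.1 now applies to unrestricted queries, with $p=e^{-d/32}$.

*Proof of Proposition 2.2.* Take $v$ uniform on the unit sphere, and let

$$f(W)=2+\cos a-\cos2a,\qquad a=\langle v,W\rangle.$$

Then $f\in\mathcal F(4,5)$ and $f(\pi v)=0$, while $f\ge2$ when $|a|\le1/2$. With $\xi=\langle v,U\rangle$, the average of the gradients at $W\pm U$ is $Gv$, where

$$G=2\sin2a\cos2\xi-\sin a\cos\xi.$$

Thus $|G|\le5|a|$. For $|a|\le1/2$ and $\sigma\le1/2$,

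$$\mathbb E[aG]=2e^{-2\sigma^2}a\sin2a-e^{-\sigma^2/2}a\sin a\ge(4e^{-1/2}\sin1-1)a^2\ge a^2.$$

Both bounds persist after averaging several pairs, and projection onto the ball cannot increase $|a|$. So whenever $|a_i|\le1/2$,

$$\mathbb E[a_{i+1}^2\mid\text{past}]\le(1-2\eta_i+25\eta_i^2)a_i^2\le a_i^2.$$

Stopped when $|a_i|$ first exceeds $1/2$, the sequence $a_i^2$ is a nonnegative supermartingale. By the maximal inequality, it is ever stopped with probability at most $4\,\mathbb Ea_0^2\le4\pi^2/d<40/d$. This holds on average over $v$, and hence for some $v$. ∎

### A.2 Proof of Theorem 2.3

We keep a parameter $\gamma\in[e^{-\lambda},1/2]$ for later use, and set

$$\sigma^2=\frac{(1-\gamma)\epsilon}\alpha,\qquad L=\alpha\lambda,\qquad V=8\alpha\epsilon\lambda^2+2\nu^2,$$

$$\theta_0=\frac\gamma{240K\lambda},\qquad\Lambda=\log\frac1{\theta_0},\qquad\eta=\frac{\gamma\epsilon}{120\Lambda V},\qquad J=\Big\lceil\frac{180\Lambda r^2}{\eta\gamma\epsilon}\Big\rceil.\tag{4}$$

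Then $1\le\Lambda=O(\lambda)$ and $\eta\le1/(2L)$. Moreover,

$$J=O\big(\gamma^{-2}\lambda^2(K\lambda^2+\nu^2r^2/\epsilon^2)\big).\tag{5}$$

We first derive the regularity of $F$ from the trace bound.

**Lemma A.2.** *For every $W$, with $U\sim N(0,\sigma^2I)$:*

1. *$|F(W)-f(W)|\le\alpha\sigma^2/2$.*
2. *$\|\nabla^2F(W)\|_F\le L$.*
3. *$\mathbb E\nabla f(W+U)=\nabla F(W)$, and $\mathbb E\|\nabla f(W+U)-\nabla F(W)\|^2\le4\alpha\epsilon\lambda^2$.*

*Proof.* For a bounded continuous $h$, let $P_sh(W)=\mathbb Eh(W+\sqrt sZ)$ with $Z\sim N(0,I)$. Differentiating the Gaussian density gives

$$\nabla P_sh=s^{-1/2}\,\mathbb E[h(W+\sqrt sZ)Z],\qquad\nabla^2P_sh=s^{-1}\,\mathbb E[h(W+\sqrt sZ)(ZZ^\top-I)].$$

For symmetric $B$, we have $\mathbb E\langle B,ZZ^\top-I\rangle^2=2\|B\|_F^2$. Pairing with a unit vector or matrix and applying Cauchy–Schwarz yields

$$\|\nabla P_sh\|\le\frac{\|h\|_\infty}{\sqrt s},\qquad\|\nabla^2P_sh\|_F\le\frac{\sqrt2\,\|h\|_\infty}{s}.\tag{6}$$

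Since $f$ and $\Delta f$ are bounded, $\Delta$ commutes with Gaussian convolution. Hence $\partial_sP_sf=\frac12P_s\Delta f$, and

$$P_af=P_bf-\frac12\int_a^bP_s\Delta f\,ds\qquad(0\le a\le b).\tag{7}$$

Taking $a=0$ and $b=\sigma^2$ proves the first claim.

For the second, take $a=\sigma^2$ and $b=\sigma^2+C/\alpha$. Apply (6) to $f-C/2$ and to $\Delta f$:

$$\|\nabla^2F\|_F\le\frac\alpha{\sqrt2}\Big(1+\log\Big(1+\frac{2C}\epsilon\Big)\Big)\le L.$$

For the third, differentiate (7) with $a=0$ and $b=\sigma^2$. By (6), $\|\nabla f-\nabla F\|\le\alpha\sigma$ everywhere. In particular $\nabla f$ is bounded, so we may differentiate (1) under the expectation. The Gaussian Poincaré inequality, summed over coordinates, bounds the total variance of $\nabla F(W+U)$ by $\sigma^2L^2$. The total variance of $\nabla f(W+U)$ is therefore at most $(\sigma L+\sigma\alpha)^2\le4\alpha\epsilon\lambda^2$. ∎

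Let $W^\star$ minimize $F$ over $\mathcal H$. The first claim and the identity $\alpha\sigma^2=(1-\gamma)\epsilon$ show that, for $W\in\mathcal H$,

$$F(W)\le F(W^\star)+\gamma\epsilon\quad\Longrightarrow\quad W\text{ is an }\epsilon\text{-minimum of }f.\tag{8}$$

We now define the **guided run**. At step $i$, draw an independent $\theta_i$ with density $1/(\Lambda\theta)$ on $[\theta_0,1]$, and put

$$X_i=W^\star+\theta_i(W_i-W^\star).$$

Perform the update of Algorithm 1, but draw its two query points independently from $N(X_i,\sigma^2I)$ and $N(W^\star,\sigma^2I)$.

**Lemma A.3.** *From any $W_0\in\mathcal H$, with probability at least $9/10$, the guided run satisfies*

$$\min_{1\le i\le J}F(W_i)\le F(W^\star)+\gamma\epsilon/2.$$

*Proof.* By Lemma A.2,

$$G_i=\nabla F(X_i)+\nabla F(W^\star)+\xi_i.$$

Conditionally on the past and on $\theta_i$, the error $\xi_i$ has mean zero and second moment at most $V$. Define

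$$\varphi_i(\theta)=F\big(W^\star+\theta(W_i-W^\star)\big)-F(W^\star),\qquad e_i=\varphi_i(1),\qquad a_i=\varphi_i'(0).$$

Both $e_i$ and $a_i$ are nonnegative, by the optimality of $W^\star$. Let $D_i=W_{i+1}-W_i$ and $R_i=\|W_i-W^\star\|^2\le4r^2$. The optimality condition for the projection gives

$$\langle G_i,W_{i+1}-W^\star\rangle\le\frac{R_i-R_{i+1}-\|D_i\|^2}{2\eta}.\tag{9}$$

We bound the three contributions to the left side from below.

First, the point $X_i+\theta_iD_i=W^\star+\theta_i(W_{i+1}-W^\star)$ lies in $\mathcal H$. Global optimality and smoothness imply

$$F(W^\star)\le F(X_i)+\theta_i\langle\nabla F(X_i),D_i\rangle+\tfrac L2\theta_i^2\|D_i\|^2.$$

Dividing by $\theta_i$ and using $\varphi_i'(\theta_i)=\langle\nabla F(X_i),W_i-W^\star\rangle$, we get

$$\langle\nabla F(X_i),W_{i+1}-W^\star\rangle\ge\varphi_i'(\theta_i)-\frac{\varphi_i(\theta_i)}{\theta_i}-\frac L2\|D_i\|^2.$$

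Second, $\langle\nabla F(W^\star),W_{i+1}-W^\star\rangle=a_{i+1}$. Third, Young's inequality gives

$$\langle\xi_i,W_{i+1}-W^\star\rangle\ge\langle\xi_i,W_i-W^\star\rangle-\eta\|\xi_i\|^2-\frac{\|D_i\|^2}{4\eta}.$$

Insert these bounds into (9). Since $\eta\le1/(2L)$, the terms in $\|D_i\|^2$ can be dropped. Taking expectations,

$$\mathbb E\Big[\varphi_i'(\theta_i)-\frac{\varphi_i(\theta_i)}{\theta_i}+a_{i+1}\Big]\le\frac{\mathbb E[R_i-R_{i+1}]}{2\eta}+\eta V.\tag{10}$$

Now $\varphi'-\varphi/\theta=\theta\,(\varphi/\theta)'$. Averaging over $\theta_i$, with $W_i$ fixed, gives

$$\mathbb E_{\theta_i}\Big[\varphi_i'(\theta_i)-\frac{\varphi_i(\theta_i)}{\theta_i}\Big]=\frac1\Lambda\Big(e_i-\frac{\varphi_i(\theta_0)}{\theta_0}\Big)\ge\frac{e_i-a_i-2Lr^2\theta_0}{\Lambda},$$

where the last step uses $|\varphi_i''|\le4Lr^2$.

Multiply (10) by $\Lambda$, use $\Lambda a_{i+1}\ge a_{i+1}\ge0$, and sum over $0\le i\le J$. Both the $a_i$ and the $R_i$ telescope:

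$$\sum_{i=0}^J\mathbb Ee_i-a_0\le\frac{2\Lambda r^2}\eta+(J+1)(\Lambda\eta V+2Lr^2\theta_0).$$

Smoothness also gives $e_0-a_0\ge-2Lr^2\ge-\Lambda r^2/\eta$. Hence

$$\frac1J\sum_{i=1}^J\mathbb Ee_i\le\frac{3\Lambda r^2}{\eta J}+2\Lambda\eta V+4Lr^2\theta_0\le\frac{\gamma\epsilon}{20},$$

because (4) makes each of the three terms at most $\gamma\epsilon/60$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.3.* Take $\gamma=1/2$. Consider the variables $\theta_i,U_i,U_i'$ and the oracle seeds for $0\le i<J$. Let $\mathbb P$ be their joint law in Algorithm 1, where the $\theta_i$ are drawn but unused. Let $\mathbb Q$ be their law in the guided run.

The two laws differ only in the conditional means of $U_i$ and $U_i'$. Under $\mathbb Q$ these means are $X_i-W_i$ and $W^\star-W_i$, each of norm at most $2r$. By the chain rule,

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le2J\cdot\frac{(2r)^2}{2\sigma^2}=8JK.$$

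Let $E$ be the event that one of $W_1,\dots,W_J$ is an $\epsilon$-minimum. Lemma A.3 and (8) give $\mathbb Q(E)\ge9/10$. Data processing gives

$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2,$$

so $\mathbb P(E)\ge e^{-10JK}$.

This bound holds from every starting point. By the Markov property, $\lceil e^{10JK}\log(1/\delta)\rceil$ consecutive blocks of $J$ steps all fail with probability at most $\delta$. Substituting (5) proves the theorem. ∎

**Remark A.4.** The argument tolerates rounding. Replacing an update by a point of $\mathcal H$ within distance $t$ adds at most $(2r/\eta+C/\sigma)t$ to the right side of (10). The change of measure is unaffected. Thus inverse-polynomial accuracy in each update suffices.

## B Omitted Proofs from Section 3

### B.1 Proof of Theorem 3.1

Use the parameters (4) with $\nu=0$. Put $R=r/\sigma$, so that $R^2=K/(1-\gamma)$, and set

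$$\beta=\min\Big\{\frac1{100J},\frac{\gamma\epsilon}{8C}\Big\},\qquad M=\exp\Big(\frac{R^2}2+R\sqrt{2\log(1/\beta)}\Big),$$

$$N_1=\lceil2M\log(1/\beta)\rceil,\qquad N_2=\big\lceil3M\beta^{-2}\log(200JN_1^{2J})\big\rceil.$$

Let $\|X\|\le r$. Under $N(X,\sigma^2I)$, the variable $\log\omega_X$ is Gaussian with mean at most $R^2/2$ and variance at most $R^2$. It exceeds $\log M$ with probability at most $\beta$. Therefore, for $U\sim N(0,\sigma^2I)$,

$$\mathbb E\big[\omega_X(U)-\min\{\omega_X(U),M\}\big]\le\beta.\tag{11}$$

**The list contains a good point.** Given a center $X$, scan a fresh pool and accept each point $U$ with probability $\min\{\omega_X(U),M\}/M$. Select the first accepted point, or the first point of the pool if none is accepted.

By (11), each trial is accepted with probability at least $1/(2M)$. So all trials fail with probability at most $\beta$. Conditionally on acceptance, the selected point has density at least $\min\{\omega_X,M\}$ relative to $N(0,\sigma^2I)$. By (11) again, its unconditional law is within $2\beta$ of $N(X,\sigma^2I)$ in total variation.

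At step $i$, apply this selection to $\mathcal B_i$ with center $X_i$, and to $\mathcal B_i'$ with center $W^\star$. The resulting run can be coupled to equal the guided run, except with probability $4J\beta\le0.04$. Its iterates $W_1,\dots,W_J$ all belong to $\mathcal L$. By Lemma A.3, with probability at least $0.86$ the list contains a point with $F\le F(W^\star)+\gamma\epsilon/2$.

**The last step finds a good point.** Condition on $\mathcal L$, which has at most $JN_1^{2J}$ elements. For each $W\in\mathcal L$, equation (11) bounds the bias of $\hat F(W)$ by $C\beta$. Its summands lie in $[0,CM]$ and have second moment at most $C^2M$. Bernstein's inequality gives

$$\Pr\big[|\hat F(W)-\mathbb E\hat F(W)|>C\beta\big]\le2\exp\Big(-\frac{N_2\beta^2}{3M}\Big).$$

With probability at least $0.99$, we therefore have $|\hat F-F|\le2C\beta\le\gamma\epsilon/4$ on all of $\mathcal L$. By (8), the output is an $\epsilon$-minimum with probability at least $0.85$.

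**Cost.** We have $J=O(K\lambda^4/\gamma^2)=e^{O(\lambda)}$, $\log(1/\beta)=O(\lambda)$, and $\log N_1=O(K+\lambda)$. The number of queries is $2JN_1+N_2=Me^{O(\lambda)}$, as claimed. Building and scoring the list takes $O(dN_2JN_1^{2J})=d\exp(O(K^2\lambda^5/\gamma^2))$ operations and projections. ∎

### B.2 Proof of Theorem 3.2

Rescale so that $\alpha=r=1$ and $\epsilon=1/K$. We hide a well inside a narrow cone. Near the origin, the surrounding loss has trace close to $-1$, which lets the well use the full range $[-1,1]$.

**Construction.** Let $b=\sqrt K-c_2$, where the constant $c_2$ is chosen below. Then $d\ge b^3$, and we may assume $b\ge4$. Fix a smooth convex $\chi_1$ that vanishes on $(-\infty,0]$ and has derivative one on $[1,\infty)$. Put $\chi(u)=b^{-3}\chi_1(b^3u)$. Then

$$0\le\chi'\le1,\qquad|\chi''|=O(b^3),\qquad u-b^{-3}\le\chi(u)\le\max\{u,0\}.$$

Let $q(y)=2y^4/(1+y^4)$. It has bounded first and second derivatives, and satisfies $q(1)=1$ and $0\le q(y)\le\min\{y^2,2\}$. For $s\ge0$, define

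$$\Phi(s,y)=\tfrac12\chi(3b^{-2}-s)-\chi\big(b^{-2}q(y)-s\big),\qquad h_v(x)=\Phi\big(\|x\|^2/d,\ \langle v,x\rangle\big).$$

**Curvature.** We have

$$2\Phi_s=-\chi'(3b^{-2}-s)+2\chi'\big(b^{-2}q(y)-s\big).$$

If the second term is nonzero, then $s<2b^{-2}$, and the first term equals $-1$. Hence $|2\Phi_s|\le1$ everywhere. Direct differentiation also gives $|\Phi_{ss}|=O(b^3)$, $|\Phi_{sy}|=O(b)$, and $|\Phi_{yy}|=O(1/b)$. The Hessian is

$$\nabla^2h_v=\frac2d\Phi_sI+\frac4{d^2}\Phi_{ss}\,xx^\top+\frac2d\Phi_{sy}(xv^\top+vx^\top)+\Phi_{yy}\,vv^\top.$$

It vanishes unless $\|x\|^2\le3d/b^2$. The sum of its absolute eigenvalues is therefore at most

$$1+O\big(b/d+d^{-1/2}+1/b\big)\le1+c_1/b$$

for an absolute constant $c_1$. Set $c_2=c_1+3$ and

$$f_v=\frac{h_v+2b^{-2}}{1+c_1/b}.$$

This function satisfies the curvature bound. Its values lie in $[0,3.5\,b^{-2}]\subseteq[0,4\epsilon]$ for large $K$.

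**The well is hidden.** Let $f_0$ be defined in the same way with the second term of $\Phi$ omitted. Let

$$S_v=\big\{x\ne0:|\langle v,x\rangle|\ge b\|x\|/\sqrt d\big\}.$$

The second term of $\Phi$ vanishes near every nonzero $x\notin S_v$, since $q(y)\le y^2$. It also vanishes near zero, since $q(y)\le2y^4$.

The function $f_0$ is nonincreasing in $\|x\|$. So for $x\in\mathcal H\setminus S_v$,

$$f_v(x)-f_v(v)\ge\frac{\chi(b^{-2}-1/d)}{1+c_1/b}\ge\frac{1-2/b}{b^2(1+c_1/b)}>\frac1{(b+c_2)^2}=\epsilon.$$

The strict inequality follows from $(1+2c_2/b)(1-2/b)\ge1+(c_2-2)/b$, which holds for $b\ge4$.

Thus all $\epsilon$-minima lie in $S_v$. By (3), Lemma A.1 applies with $p=2e^{-b^2/2}$. It gives

$$Q+1\ge\tfrac14e^{b^2/2}=\exp\big(K/2-O(\sqrt K)\big).\qquad∎$$

### B.3 Proof of Theorem 3.3

We use a standard consequence of the sparsification lemma (Impagliazzo et al., 2001), the nearly linear PCP theorem (Dinur, 2007), and the reductions of Papadimitriou and Yannakakis (1991). See also Fotakis et al. (2016).

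**Theorem B.1.** *Assume ETH. There are constants $D,\zeta_0>0$ such that, for every $\zeta>0$, no bounded-error algorithm with running time $\exp(O(d^{1-\zeta}))$ estimates the maximum cut of $d$-vertex graphs of maximum degree at most $D$ to within $\zeta_0d$.*

Let $A$ be the adjacency matrix of such a graph, with edge set $E$ and $d\ge4$. It suffices to estimate

$$m^\star=\frac1d\min_{x\in\{\pm1\}^d}x^\top Ax=\frac{2|E|-4\,\mathrm{maxcut}}d\in[-D,0]$$

to a small constant accuracy. We encode $m^\star$ in a polynomial $h$ whose Hessian has trace zero, and then make that polynomial bounded. In both cases $r^2=d$.

**Case 1: the cube.** Let $\mathcal H=[-1,1]^d$, $p=2$, and $h(x)=x^\top Ax/d$. Since $A$ has zero diagonal, $h$ is multilinear. Hence $\Delta h=0$ and $\min_{\mathcal H}h=m^\star$.

**Case 2: the ball.** Let $\mathcal H=\{x:\|x\|^2\le d\}$ and $p=6$. With $\mu=3d/(d+2)\ge2$ and a large constant $\kappa$, define

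$$P(x)=\sum_ix_i^4-\frac{3\|x\|^4}{d+2}+d(\mu-1),\qquad h(x)=\frac{x^\top Ax+\kappa P(x)}d.$$

We have $\Delta\sum_ix_i^4=12\|x\|^2$ and $\Delta\|x\|^4=4(d+2)\|x\|^2$, so $\Delta h=0$.

For $x\in\mathcal H$, put $t=\|x\|^2/d\le1$, and let $\bar x$ be a nearest sign vector. Then

$$P(x)=\sum_i(x_i^2-1)^2+d(1-t)\big(\mu(1+t)-2\big)\ge\|x-\bar x\|^2,$$

and $P$ vanishes on sign vectors. Also $|x^\top Ax-\bar x^\top A\bar x|\le2D\sqrt d\,\|x-\bar x\|$. Completing the square gives

$$m^\star-D^2/\kappa\le\min_{\mathcal H}h\le m^\star.\tag{12}$$

**A bounded loss with small trace.** In both cases,

$$\|\nabla h\|^2=O\Big(\frac{d+\sum_ix_i^p}{d^2}\Big).$$

For the ball, this uses $\|x\|^6\le d^2\sum_ix_i^6$ and $\|x\|^2\le d+\sum_ix_i^6$. Set

$$\tau=d^{2/(p+2)},\qquad S=d\tau^{p/2}=\frac{d^2}\tau,\qquad\psi(x)=\frac1S\sum_ix_i^p,$$

$$f(x)=\frac\pi2+e^{-\psi(x)}\arctan h(x)\ \in[0,\pi].$$

By Hölder's inequality, $\sum_ix_i^{p-2}\le d^{2/p}(S\psi)^{1-2/p}$. By monotonicity of norms, $\sum_ix_i^{2p-2}\le(S\psi)^{2-2/p}$. Consequently,

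$$|\Delta\psi|=O(\psi^{1-2/p}/\tau),\qquad\|\nabla\psi\|^2=O(\psi^{2-2/p}/\tau),\qquad\|\nabla h\|^2=O((1+\psi)/\tau).$$

Since $\Delta h=0$,

$$\Delta f=e^{-\psi}\Big[(\|\nabla\psi\|^2-\Delta\psi)\arctan h-\frac{2\langle\nabla\psi,\nabla h\rangle}{1+h^2}-\frac{2h\|\nabla h\|^2}{(1+h^2)^2}\Big].$$

Therefore $|\Delta f|=O(e^{-\psi}(1+\psi)^2/\tau)=O(1/\tau)$ on all of $\mathbb R^d$, and we may take $\alpha=O(1/\tau)$.

**The reduction.** Equation (12) holds in both cases. Since $\min_{\mathcal H}h\le0$ and $0<e^{-\psi}\le1$,

$$\min_{\mathcal H}f-\pi/2\ge\arctan m^\star-D^2/\kappa.$$

At an optimal sign vector we have $\psi=d/S\to0$. Hence

$$\min_{\mathcal H}f-\pi/2\le\arctan m^\star+o(1).$$

The slope of $\arctan$ on $[-D,0]$ is at least $1/(1+D^2)$. So, for a large constant $\kappa$ and a small constant $\epsilon$, the value of $f$ at any $\epsilon$-minimum determines the maximum cut to within $\zeta_0d$ for all large $d$. Both $f$ and $\nabla f$ can be evaluated to a requested precision in polynomial time. Take $c=\pi/\epsilon$.

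Finally, $K=\alpha d/\epsilon=O(d/\tau)$. This is $O(d^{1/2})$ for the cube and $O(d^{3/4})$ for the ball. Either running time in Theorem 3.3 would therefore be $\exp(O(d^{1-\zeta'}))$ for some $\zeta'>0$, contradicting Theorem B.1. ∎
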